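# From Sum-Rate Maximization to the Ergodic Rate Region: Layered Control of a Frozen Resource Allocator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power control policies are commonly trained for the sum rate, whereas users have individual rate demands that change over time. We ask how much of the ergodic rate region can be reached with a policy that sees only a channel matrix and is never retrained. We consider single-antenna links that treat interference as noise, with i.i.d. fading and direct-link SNR at most $P$. Each user is presented to the policy as $O(\ln(2+P)/\sqrt\epsilon)$ virtual users, one per power layer. If the policy attains a fraction $\rho$ of the best sum rate on these virtual channels, then every demand sequence in $\rho(1-\epsilon)$ times the rate region is met on average, for any number of users. We prove a matching converse for controllers that copy users and rescale their gains without adapting to the current cross gains. For large $P$ and small $\epsilon$, they need $\Omega(\ln P/\sqrt\epsilon)$ virtual users per user in the worst case, even with an exact sum-rate maximizer. If they add no users, their best worst-case fraction of the region is $1/\ln P$, up to a factor $O((\ln\ln P)^2)$.

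**Index Terms.** Learning based resource allocation, dynamic rate demands, ergodic rate region, power control, black-box reduction

## I. Introduction

Power control determines how the links of a wireless network share a channel. Even the sum rate is NP-hard to maximize [2], and much effort has gone into fast allocators for it, both iterative [3] and learned [4]–[6]. The sum rate, however, ignores what individual users need. A policy can be trained under rate constraints [5], [7], but it is then tied to the constraints used in training.

One remedy is to change the policy. State-augmented policies receive dual variables as an extra input and are trained on the Lagrangian, with guarantees that rest on a near-universal parameterization [8]. Unrolled networks trained on random weights [9], or jointly with a dual network [10], are similar in this respect. These methods learn a weighted problem, and do not apply to an allocator that accepts no weights.

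A second remedy is to keep the sum-rate policy and change what it sees. This is the idea of ALCOR, due to Behmandpoor, Eisen, Patrinos, and Moonen [1], which hides a random subset of users from a frozen policy and tunes the activation probabilities online. Its analysis assumes that suitable probabilities exist and that a weak Minty inequality holds. It leaves open how the demands served in this way compare with those that the network can support. In link scheduling, unweighted algorithms are known to give weighted ones at the loss of a factor $O(\log N)$ for $N$ users [11]. For several combinatorial problems, weights can instead be removed by copying variables, at the cost of a polynomially larger instance [12].

We show that in power control the loss can be made arbitrarily small, with an overhead per user that does not depend on $N$. We are not aware of an earlier result of this kind.

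Several ingredients are classical. Splitting a user into virtual users, and writing its rate as an integral over power layers, come from the multiple-access literature [13], [14]. Fractional programming also replaces logarithms by ratios [15], but it updates auxiliary variables iteratively and targets stationary points. Binary power is optimal when rates are linear in the SINR [16], although it can be far from optimal otherwise [17]. Our outer loop is the usual drift-plus-penalty method [18], [19]. The converse uses groups of growing size and equal total weight, a device that also appears in [20].

*Objective:* We determine whether an unweighted sum-rate policy, used as a black box, can serve essentially all feasible dynamic demands, and how large its input must be.

*Contributions:* For single-antenna links with direct-link SNR at most $P$, we obtain the following.

1. We reduce weighted sum-rate maximization with $N$ users to unweighted sum-rate maximization with $mN$ users. The reduction is explicit and preserves approximation ratios up to a factor $1-\epsilon$, with $m=O(\ln(2+P)/\sqrt\epsilon)$ (Theorem 1).
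2. Under i.i.d. fading, a policy that is $\rho$-accurate on the virtual channels then meets all time-varying demands in $\rho(1-\epsilon)$ times the ergodic rate region. It makes one call per slot, and no monotonicity or Minty condition is needed (Theorem 2).
3. For large $P$ and small $\epsilon$, this overhead is order-optimal in both parameters among the controllers of Definition 1, a class that contains ALCOR. We also determine, up to logarithmic factors, what these controllers can guarantee with fewer virtual users (Theorem 3).

## II. System Model

There are $N$ transmitter–receiver pairs. The matrix $G=(g_{ij})$ contains the power gains from transmitter $j$ to receiver $i$, normalized by the noise and the peak power. For powers $p\in[0,1]^N$, user $i$ has rate

$$
R_i(G,p)=\ln\Big(1+\frac{g_{ii}p_i}{1+I_i(p)}\Big),\qquad I_i(p)=\sum_{j\ne i}g_{ij}p_j. \tag{1}
$$

The *ergodic rate region* $\mathcal C$ consists of all $d\ge0$ such that $d\le\mathbb E R(G,p)$ for some, possibly randomized, rule $p=p(G)$. It is the benchmark for power control with full channel knowledge and unlimited computation.

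A *policy* $\phi$ maps an $M\times M$ gain matrix to a power vector in $[0,1]^M$. It has no other input and is never modified.

## III. Proposed Method

### A. Problem statement

We first specify how the policy may be used.

**Definition 1 (front end and controller).** A *front end* consists of $M$ virtual users. Each virtual user $v$ has an owner $o(v)\in[N]$ and three nonnegative parameters: a direct gain $c_v$, a receive scaling $\alpha_v$, and a power share $\beta_v$. The shares of each owner sum to at most one, and $\beta_v=0$ whenever $c_v=0$. The virtual channel $\tilde G$ is

$$
\tilde g_{vv}=c_v,\qquad \tilde g_{vv'}=\alpha_v\,g_{o(v)o(v')}\,\beta_{v'}\quad\text{if }o(v)\neq o(v'), \tag{2}
$$

with zero gain between distinct virtual users of one owner. Given $x=\phi(\tilde G)$, user $i$ transmits with power $p_i(x)=\sum_{o(v)=i}\beta_vx_v$.

An *$m$-controller* chooses a front end with $M\le mN$ in every slot. The choice may be random and may depend on the past, the demands, the channel distribution, and the current direct gains. It may not depend on the current cross gains.

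Some such restriction is needed, since a controller free to compute with all of $G$ could solve the problem without the policy. ALCOR is a 1-controller, with $\alpha_i=\beta_i=\xi_i$ and $c_i=\xi_ig_{ii}$ for Bernoulli variables $\xi_i$. Power caps, noise inflation, and user selection based on direct gains are also covered.

The sum rate of the virtual network is

$$
F(x)=\sum_v\ln\Big(1+\frac{c_vx_v}{1+\alpha_vI_{o(v)}(p(x))}\Big). \tag{3}
$$

We study two problems.

**Allocation problem:** Find a controller that meets, on average over time, demands $d(t)$ lying in as large a multiple of $\mathcal C$ as possible.

**Overhead problem:** Find the least $m$ for which a given multiple can be guaranteed.

**Assumption 1 (basic assumptions).**

1. The channels $G(t)$ are i.i.d., and $g_{ii}\le P$ for some $P\ge1$. The cross gains are arbitrary.
2. The demand $d(t)\in\mathbb R_+^N$ may depend on the past, but is chosen before $G(t)$ is drawn.

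### B. Layering

At low SINR, the rate is nearly linear in the direct gain, so attenuating that gain has the effect of a weight. This fails at high SINR, where attenuation mainly subtracts a constant. We therefore cut each user's power range into layers that all have low SINR.

User $i$ owns the virtual users $(i,b)$, $b\in[m]$. Each has a share $\beta_{ib}$ and an offset $\mu_{ib}$, which stands in for the power of the layers beneath it. We use two designs.

*Fine layers.* With $\delta_i=\operatorname{arsinh}(\sqrt{g_{ii}})/m$ and $\tau_{ib}=\sinh^2(b\delta_i)$, set

$$
\beta_{ib}=\frac{\tau_{ib}-\tau_{i,b-1}}{g_{ii}},\qquad \mu_{ib}=\frac{\tau_{ib}+\tau_{i,b-1}}2. \tag{4}
$$

*Coarse layers*, intended for small $m$. Set

$$
\beta_{ib}=2^{-b},\qquad \mu_{ib}=2^{1-b}g_{ii}. \tag{5}
$$

In either design, given weights $\kappa\in(0,1]^N$ and an attenuation $\eta>0$, set

$$
\alpha_{ib}=\frac1{1+\mu_{ib}},\qquad c_{ib}=\eta\,\kappa_i\,\alpha_{ib}\,\beta_{ib}\,g_{ii}. \tag{6}
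$$

If $g_{ii}=0$, all parameters of user $i$ are zero. Define the *efficiency* $\sigma=\sigma_0/(1+\eta)$, where

$$
\sigma_0=\operatorname{sech}^2\Big(\frac{\operatorname{arsinh}\sqrt P}{m}\Big)\ \ \text{(fine)},\qquad
\sigma_0=\frac1{4\lceil\log_2(2P)/m\rceil}\ \ \text{(coarse)}.
$$

**Theorem 1 (reduction).** Let $g_{ii}\le P$ for all $i$, where $P\ge1$, and let $W_\kappa(p)=\sum_i\kappa_iR_i(G,p)$. For either design and every $x\in[0,1]^{mN}$,

$$
F(x)\le\eta\,W_\kappa(p(x)),\qquad \max_{x'\in\{0,1\}^{mN}}F(x')\ge\eta\,\sigma\max_{p\in[0,1]^N}W_\kappa(p). \tag{7}
$$

For $\epsilon\in(0,1)$, fine layers with $m=\lceil\ln(4+4P)/\sqrt{2\epsilon}\,\rceil$ and $\eta=\epsilon/2$ have $\sigma\ge1-\epsilon$.

The proof is in Appendix B. Since the second maximum over $x'$ in (7) is binary, an on–off link scheduler for the virtual network suffices for continuous weighted power control in the real one.

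### C. Unconstrained resource allocation (URA)

As in [1], the policy is responsible only for the sum rate. We need one property of it.

**Assumption 2 ($\rho$-accuracy).** There is $\rho\in(0,1]$ such that, for every $\kappa\in(0,1]^N$, the layered channel satisfies

$$
\mathbb E\big[F(\phi(\tilde G))\big]\ge\rho\;\mathbb E\Big[\max_{x\in\{0,1\}^{mN}}F(x)\Big]. \tag{8}
$$

An exact sum-rate maximizer has $\rho=1$. A learned policy may fail on individual channels, because (8) is an average.

**Remark 1.** Assumption 2 concerns the layered channels. A network trained only on physical channels need not satisfy it with a useful $\rho$. Layered training inputs can be generated once, before any demands are known.

### D. Algorithm

The weights in Algorithm 1 have the same form as the activation probabilities of [1]. Here they attenuate the direct gains of the layers.

> **Algorithm 1: Layered allocation**
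>
> **Input:** a layer design, $m$, $\eta>0$, and a stepsize $\gamma>0$
>
> **Initialize** $\lambda(1)=0$
>
> **Repeat** for $t=1,2,\dots$
>
> 1. Set $\kappa_i=(1+\lambda_i(t))/\max_j(1+\lambda_j(t))$.
> 2. Form $\tilde G$ from $G(t)$ by (2) and (6).
> 3. Compute $x=\phi(\tilde G)$, transmit with powers $p(x)$, and observe the rates $R(t)$.
> 4. Set $\lambda(t+1)=[\lambda(t)+\gamma(d(t)-R(t))]^+$.

The layers exist only in the input of the policy. Each user still sends one codeword, and the receivers are unchanged.

### E. Distributed implementation

A virtual cross gain depends only on $g_{ij}$, $g_{ii}$, and $g_{jj}$, and $\kappa_i$ enters only the direct gains of user $i$. Each user can therefore host its own $m$ virtual users and keep its original neighbors. Given a distributed policy satisfying Assumption 2, the only additional global quantity is the maximum in step 1.

### F. Convergence study

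Write $\bar R=\ln(1+P)$, and define the shortfall on a window of $T$ slots by

$$
\operatorname{viol}(t_0,T)=\Big\|\Big[\frac1T\sum_{t=t_0}^{t_0+T-1}\big(d(t)-R(t)\big)\Big]^+\Big\|_2 .
$$

**Theorem 2 (dynamic demands).** Suppose that Assumptions 1 and 2 hold and that $d(t)\in\rho\sigma\mathcal C$ for all $t$. Then Algorithm 1 satisfies

$$
\mathbb E\operatorname{viol}(1,T)\le\sqrt{N(\bar R^2+2\bar R/\gamma)/T}. \tag{9}
$$

For any vectors $r(t)\in\rho\sigma\mathcal C$ with $r(t)\ge d(t)$, each chosen before $G(t)$ is drawn,

$$
\frac1T\sum_{t=1}^T\sum_i\mathbb ER_i(t)\ge\frac1T\sum_{t=1}^T\sum_i\mathbb Er_i(t)-\frac{\gamma N\bar R^2}2. \tag{10}
$$

If moreover $d(t)+\Delta\mathbf 1\in\rho\sigma\mathcal C$ for all $t$ and some $\Delta>0$, then $\mathbb E\operatorname{viol}(t_0,T)\le C/T$ on every window, where $C$ depends only on $N,P,\gamma,\Delta$.

The proof is in Appendix B. The demands may change in every slot, and no restart is needed.

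## IV. Number of Virtual Users

Table I evaluates the efficiency of fine layers. The entries are values of the proved bound, not simulation results.

**Table I.** $\sigma_0$ for fine layers, rounded down.

| Peak SNR $P$ | $m=4$ | $m=8$ | $m=16$ |
|---|---|---|---|
| 5 dB | 0.89 | 0.97 | 0.99 |
| 15 dB | 0.70 | 0.91 | 0.97 |
| 30 dB | 0.39 | 0.77 | 0.93 |

To address the overhead problem, let the policy be an exact sum-rate maximizer, with any tie-breaking rule. A controller *meets* a constant demand $d$ if $\liminf_T T^{-1}\sum_{t\le T}\mathbb ER_i(t)\ge d_i$ for all $i$. Let $\Gamma(m,P)$ be the supremum of the numbers $\varrho$ with the following property: in every network satisfying Assumption 1, of any size, each $d\in\varrho\mathcal C$ is met by some $m$-controller.

**Theorem 3 (order-optimal overhead).** There are absolute constants $P_0,C_1,C_2>0$ such that the following holds for $P\ge P_0$ and every integer $m\ge1$. With $w=m/\ln P$,

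$$
C_1\min\{1,w^{-2}\}\le1-\Gamma(m,P)\le w^{-2}. \tag{11}
$$

If $w\le1/2$, then also

$$
w/8\le\Gamma(m,P)\le C_2\,w\ln^2(1/w). \tag{12}
$$

The upper bounds on $\Gamma$ remain valid for every policy that returns a Karush–Kuhn–Tucker (KKT) point of the sum-rate problem.

Thus, for small $\epsilon$, a fraction $1-\epsilon$ requires and is achieved with $\Theta(\ln P/\sqrt\epsilon)$ virtual users per user. For $m=1$, a single coarse layer guarantees $\Omega(1/\ln P)$ for every $N$. No 1-controller guarantees more than $O((\ln\ln P)^2/\ln P)$.

The proof in Appendix C rests on a conflict between weighting and power control. If a large group of users must tolerate a much smaller group, the KKT conditions force most of its virtual users to be fully on or off. The large group then has only a few power levels per user, while the level each user needs is random and ranges over $\log_2P$ octaves.

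**Remark 2.** Theorem 3 is a worst-case scaling law. Its proof uses very large, non-geometric networks and takes $P_0=2^{2000}$, with no attempt to optimize constants. Theorems 1 and 2 hold for every $P\ge1$.

## V. Conclusion and Future Directions

A policy that maximizes the sum rate accurately on layered channels can serve dynamic demands throughout almost all of the ergodic rate region, without retraining. The overhead per user is independent of the network size, and its order is optimal within Definition 1.

How accurately trained networks solve layered channels is an empirical question that we have not studied. It also remains open whether the logarithmic gap in (12) can be closed, and whether front ends outside Definition 1 can be substantially smaller. Multiple antennas and constraints that couple subchannels are natural next cases.

## Appendix A

### A. Notation

We write $[x]^+$ for the componentwise positive part and $\|\cdot\|$ for the Euclidean norm. We use $y/(1+y/2)\le\ln(1+y)\le y$ for $y\ge0$.

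### B. Preliminary lemma

**Lemma 1 (fine layers).** Let $\delta>0$, $z\ge1$, and $\tau_b=\sinh^2(b\delta)$. Put $\mu(t)=(\tau_{b-1}+\tau_b)/2$ for $t\in(\tau_{b-1},\tau_b]$, and $V(s)=\int_0^s(z+\mu(t))^{-1}dt$. For all $s\ge0$,

$$
V(s)\le\ln(1+s/z)\le\cosh^2(\delta)\,V(s).
$$

*Proof.* On layer $b$, let $H(t)=\frac12(t-\tau_{b-1})(\tau_b-t)$. This function is nonnegative, vanishes at the endpoints, and has derivative $\mu(t)-t$. Integrating by parts on each layer gives

$$
\ln\Big(1+\frac sz\Big)-V(s)=\frac{H(s)}{(z+s)(z+\mu(s))}+\int_0^s\frac{H(t)\,dt}{(z+t)^2(z+\mu(t))}. \tag{13}
$$

This proves the first inequality. The subtraction formula for $\sinh$ gives $\tau_{b-1}+\tau_b-\sinh^2\delta=2\cosh\delta\sqrt{\tau_{b-1}\tau_b}$. Hence

$$
\sinh^2(\delta)\,t(1+t)-2H(t)=\big(t\cosh\delta-\sqrt{\tau_{b-1}\tau_b}\big)^2\ge0,
$$

and so $H(t)\le\frac12\sinh^2(\delta)\,t(z+t)$. The integral in (13) is therefore at most $\frac12\sinh^2(\delta)V(s)$. So is the first term, because $\mu$ is nondecreasing and thus $s/(z+\mu(s))\le V(s)$. ∎

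## Appendix B

### A. Proof of Theorem 1

Users with $g_{ii}=0$ can be silenced and ignored. Define

$$
L(x)=\sum_i\kappa_i\sum_{b=1}^m\frac{g_{ii}\beta_{ib}x_{ib}}{1+I_i(p(x))+\mu_{ib}}.
$$

By (6), the SINR of $(i,b)$ is $\eta$ times its term in $L$. In both designs $g_{ii}\beta_{ib}\le2\mu_{ib}$, so every virtual SINR is at most $2\eta$. Consequently,

$$
\frac{\eta}{1+\eta}L(x)\le F(x)\le\eta L(x).
$$

As a function of $x_{ib}$, the terms of user $i$ are affine and all other terms are convex. Hence $L$ has a binary maximizer. It therefore suffices to prove

$$
L(x)\le W_\kappa(p(x))\ \text{ for all }x,\qquad \max_{x\in[0,1]^{mN}}L(x)\ge\sigma_0W_\kappa(p)\ \text{ for all }p. \tag{14}
$$

*Fine layers.* Fix $p_i$ and $z=1+I_i$. Since $\mu_{ib}$ increases with $b$, the inner sum of $L$ is largest when the layers are filled from the bottom. It then equals $V(g_{ii}p_i)$, with $\delta=\delta_i$. Every $p$ can be realized in this way, because $\sum_b\beta_{ib}=1$. Both parts of (14) follow from Lemma 1.

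For the last claim of the theorem, use $\operatorname{arsinh}\sqrt P\le\frac12\ln(4+4P)$ and $\operatorname{sech}^2\delta\ge1-\delta^2$. These give $\sigma\ge(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$.

*Coarse layers.* Write $g=g_{ii}$, $z=1+I_i$, and $S_b=g\sum_{b'\ge b}2^{-b'}x_{ib'}\le2^{1-b}g$. Then

$$
\frac{2^{-b}gx_{ib}}{z+2^{1-b}g}\le\frac{S_b-S_{b+1}}{z+S_b}\le\ln\frac{z+S_b}{z+S_{b+1}}.
$$

Summing over $b$ proves the first part of (14).

For the second part, fix $p$, and put $Q=\lceil\log_2(2P)/m\rceil$ and $B=Qm$. Divide $[0,1]$ into the intervals $[2^{-b},2^{1-b}]$ for $b<B$, and $[0,2^{1-B}]$ for $b=B$. Let $y_{ib}$ be the fraction of interval $b$ lying below $p_i$, so that $\sum_b2^{-b}y_{ib}\le p_i$. Since $2^{1-B}g\le1\le z$, bounding the integrand on each interval gives

$$
R_i(G,p)=\int_0^{p_i}\frac{g\,dt}{z+gt}\le4\sum_{b=1}^B\frac{2^{-b}g\,y_{ib}}{z+2^{1-b}g}. \tag{15}
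$$

For $q=0,\dots,Q-1$, set $x^q_{ib}=y_{i,qm+b}$. Then $p(x^q)\le2^{qm}p$, and so $1+I_i(p(x^q))\le2^{qm}z$. The $(i,b)$ term of $L(x^q)$ is thus at least $\kappa_i$ times term $qm+b$ of the sum in (15). Hence $\sum_qL(x^q)\ge W_\kappa(p)/4$, and some $x^q$ proves (14). ∎

### B. Proof of Theorem 2

Let $\mathbb E_t$ condition on everything determined before $G(t)$ is drawn. Theorem 1 and (8) give $\mathbb E_t[\kappa^\top R(t)]\ge\rho\sigma\,\mathbb E_t\max_pW_\kappa(p)$. Therefore

$$
\mathbb E_t\big[(\mathbf 1+\lambda(t))^\top R(t)\big]\ge(\mathbf 1+\lambda(t))^\top r\qquad\text{for all }r\in\rho\sigma\mathcal C.
$$

Demands and rates lie in $[0,\bar R]$. Squaring step 4 thus yields

$$
\mathbb E_t\|\lambda(t+1)\|^2\le\|\lambda(t)\|^2+2\gamma\lambda(t)^\top(d(t)-r)+2\gamma\mathbf 1^\top(\mathbb E_tR(t)-r)+\gamma^2N\bar R^2. \tag{16}
$$

Take $r=r(t)$ and sum over $t$. The second term on the right is nonpositive, which proves (10). With $r=d(t)$, the same sum gives $\mathbb E\|\lambda(T+1)\|^2\le TB_0$, where $B_0=2\gamma N\bar R+\gamma^2N\bar R^2$. Step 4 also implies

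$$
\operatorname{viol}(t_0,T)\le\|\lambda(t_0+T)\|/(\gamma T), \tag{17}
$$

and (9) follows.

Finally, take $r=d(t)+\Delta\mathbf 1$ and $X_t=\|\lambda(t)\|$. By (16), $\mathbb E_tX_{t+1}^2\le X_t^2-2\gamma\Delta X_t+B_0$. Jensen's inequality gives $\mathbb E_tX_{t+1}\le X_t-\gamma\Delta/2$ whenever $X_t\ge B_0/(\gamma\Delta)$. Also $|X_{t+1}-X_t|\le\gamma\sqrt N\bar R$.

We now apply Hajek's drift theorem [21, Thm. 2.3]. A nonnegative process started at zero, with bounded increments and drift at most a negative constant above a threshold, has $\sup_t\mathbb EX_t$ bounded in terms of these three constants. Together with (17), this proves the last claim. ∎

## Appendix C

This appendix proves Theorem 3. The lower bounds on $\Gamma$ follow from Theorem 2 with $\rho=1$ and $\eta\to0$. Indeed, for $P\ge P_0$, fine layers have $\sigma_0\ge1-w^{-2}$, and coarse layers have $\sigma_0\ge w/8$ when $w\le1/2$. We turn to the upper bounds.

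### A. The network

Let $\ell=\lfloor\log_2P\rfloor\ge2000$, and note that $\ell\ge\ln P$. Let $J$ be a positive multiple of 4, and put $\zeta=1/(8J)$. A *type* is a pair $(a,u)$ with *scale* $a\in\{2,4,\dots,2^\ell\}$ and $u\in\{1+1/J,1+2/J,\dots,2\}$. Averages over the $\ell J$ types are written $\langle\cdot\rangle$.

Fix an integer $K$ and then $0<\theta\le1/(8P)$. Choose multiples $n_1<\dots<n_K=n$ of $\ell J$ such that

$$
n_1\ge\frac P{\zeta\theta},\qquad n_k\ge\frac{PKm}{\zeta\theta^3}\,n_{k-1}. \tag{18}
$$

Below, $n_1$ is also taken sufficiently large in terms of $P,m,J,K,\theta$.

There are $K$ pools of $n$ users, and all direct gains equal $P$. Independently in each slot, a uniformly random *group* $\mathcal G_k$ of $n_k$ users is selected from pool $k$. Its members receive types $(a_j,u_j)$ uniformly at random, subject to all types occurring equally often. For $j\in\mathcal G_k$ and $i\ne j$, set

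$$
g_{ij}=\frac{Pa_i}{n_ka_ju_j}\times\begin{cases}1,&i\in\mathcal G_k,\\ \theta,&i\in\mathcal G_{k'},\ k'>k.\end{cases}
$$

Unselected users of the same pool have mutual cross gains $P$. All other cross gains are zero.

Write $s_j=Pp_j$, and define

$$
Y_k=\frac1{n_k}\sum_{j\in\mathcal G_k}\frac{s_j}{a_ju_j},\qquad \bar Y_k=Y_k+\theta\sum_{k'<k}Y_{k'},\qquad \Phi_k=\frac1{n_k}\sum_{j\in\mathcal G_k}\ln\Big(1+\frac{s_j}{1+a_jY_k}\Big).
$$

For $j\in\mathcal G_k$, we have $I_j=a_j\bar Y_k-s_j/(n_ku_j)$. As $Y_k\le P$, it follows that

$$
1-P/n_k\le\frac{1+I_j}{1+a_jY_k}\le1+\theta KP^2.
$$

The unselected users of a pool have total rate at most $1+\ln(1+P)$. Indeed, the one with the largest power has rate at most $\ln(1+P)$, and the SINRs of the others sum to at most one.

Define the *score* of a rate vector by $\operatorname{Sc}(R)=\frac1K\sum_k\frac1{n_k}\sum_{i\in\text{pool }k}R_i$. For large $n_1$, every power vector satisfies

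$$
\frac1K\sum_k\Phi_k-\theta KP^2\le\operatorname{Sc}(R)\le\frac1K\sum_k\Phi_k+\theta. \tag{19}
$$

For $Y>0$, let

$$
\Psi(Y)=\max\Big\{\Big\langle\ln\Big(1+\frac{s_{a,u}}{1+aY}\Big)\Big\rangle:\ 0\le s_{a,u}\le P,\ \Big\langle\frac{s_{a,u}}{au}\Big\rangle\le Y\Big\},\qquad\Psi^\star=\sup_{Y>0}\Psi(Y).
$$

Concavity within each type gives $\Phi_k\le\Psi(Y_k)\le\Psi^\star$ when $Y_k>0$. Conversely, using a nearly optimal $(s_{a,u})$ in every group shows that some $d^\star\in\mathcal C$ has

$$
\operatorname{Sc}(d^\star)\ge\Psi^\star-\theta-\theta KP^2. \tag{20}
$$

### B. Good allocations need accurate powers

For $Y,\nu>0$, define two families of *windows* for the received power:

$$
\mathcal W_1(a,u)=\Big\{s:\ |s-(\nu aYu-1-aY)|\le\frac{\nu aY}{4J}\Big\},\qquad \mathcal W_2(a,u)=[\,waY,\ aY/w\,].
$$

The second family is used only when $w\le1/2$.

**Lemma 2.** We have $1/3\le\Psi^\star\le2$. If $Y_k>0$, then either $\Phi_k\le\Psi^\star-1/400$, or there is $\nu>0$ such that

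$$
\Phi_k\le\Psi^\star-\frac{7/8-f}{192J^2}.
$$

Here $f$ is the fraction of $j\in\mathcal G_k$ with $s_j\in\mathcal W_1(a_j,u_j)$, for $Y=Y_k$.

*Proof.* Substitute $y=s/(aY)$ and $e_a=1/(aY)$. Then $\Psi(Y)$ is the maximum of $\langle\ln(1+y/(1+e_a))\rangle$ subject to $0\le y\le Pe_a$ and $\langle y/u\rangle\le1$. Put

$$
\nu_0=1+\langle1/u\rangle\in[3/2,2],\qquad \Psi_0=\langle\ln(\nu_0u)\rangle\in[\ln\tfrac32,\ln4].
$$

For $Y=1$, choose $y=\nu_0u-1\le3$, except that $y=0$ on the two largest scales. This is feasible. Relative to $\ln(\nu_0u)$, it loses at most $1/a$ on each remaining scale. Hence $\Psi^\star\ge\Psi_0-4/\ell\ge1/3$.

For any $Y$ and any feasible $y$, the objective is at most $1/\nu_0+\langle\ln(1+y/(1+e_a))-y/(\nu_0u)\rangle$. Each term of this average is at most

$$
h(u)=\ln(\nu_0u)-1+\frac1{\nu_0u},\qquad\text{and}\qquad h(u)\ge\ln\tfrac32-\tfrac13>0.072.
$$

Since $1/\nu_0+\langle h\rangle=\Psi_0$, we obtain $\Psi^\star\le\Psi_0\le2$.

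Now take $Y=Y_k$. Call a scale *good* if $4\le aY\le P/8$, and *dead* if $aY\le1/3$ or $aY\ge32P$. At most 12 scales are neither. On a dead scale, the term above is at most $0$ or at most $1/32$, respectively, and so falls short of $h(u)$ by at least $1/25$. If fewer than $7\ell/8$ scales are good, then

$$
\Phi_k\le\Psi(Y)\le\Psi_0-\frac{1/8-12/\ell}{25}\le\Psi^\star-\frac1{400}.
$$

Otherwise, let $y^\nu=\min\{[\nu u-1-e_a]^+,Pe_a\}$. The continuous function $\nu\mapsto\langle y^\nu/u\rangle$ is at most one at $\nu_0$, and at least $\frac78\cdot\frac{11}4>1$ at $4$. Choose $\nu\in[\nu_0,4]$ where it equals one. On good scales, $y^\nu=\nu u-1-e_a$, since this value lies in $[1/4,7]$ and $Pe_a\ge8$.

The point $y^\nu$ maximizes $\mathcal L_{a,u}(y)=\ln(1+y/(1+e_a))-y/(\nu u)$ over $[0,Pe_a]$. It is feasible, so $1/\nu+\langle\mathcal L_{a,u}(y^\nu)\rangle\le\Psi^\star$. On the other hand, the definition of $Y_k$ gives

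$$
\Phi_k=\frac1\nu+\frac1{n_k}\sum_{j\in\mathcal G_k}\mathcal L_{a_j,u_j}(y_j).
$$

On a good scale, $\mathcal L_{a,u}(y^\nu)-\mathcal L_{a,u}(y)=t-1-\ln t$, where $t=(1+e_a+y)/(\nu u)$. Outside $\mathcal W_1$ we have $|t-1|\ge1/(8J)$, so this difference is at least $\frac13(8J)^{-2}$. A fraction at least $7/8-f$ of the group has a good scale and lies outside its window. ∎

### C. KKT points use few power levels

Fix one slot and condition on the front end, which is independent of the groups and types. Discard virtual users with $c_v=0$. Let user $j$ own $m_j$ virtual users, and put $\bar m_k=n_k^{-1}\sum_{j\in\mathcal G_k}m_j$. Since the groups are uniformly random,

$$
\mathbb E\Big[\frac1K\sum_k\bar m_k\Big]\le m. \tag{21}
$$

By Markov's inequality, the event $\mathcal E=\{\sum_k\bar m_k\le Km/\theta\}$ has probability at least $1-\theta$.

For $o(v)\in\mathcal G_k$, $\omega\in\mathbb R_+^2$, and a hypothetical type $(a,u)$, put

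$$
Z_v^\omega(a,u)=\frac{P\beta_v}{n_kau}(\omega_1+\alpha_va\,\omega_2).
$$

Call $v$ *on* if $Z_v^\omega<(1-\zeta)c_v$, *off* if $(1-\zeta)^2Z_v^\omega>c_v$, and *undecided* otherwise. Consecutive values of $u$ have ratio at least $1+1/(2J)>(1-\zeta)^{-3}$. This gives the following property.

**(M)** At a fixed scale, as $u$ increases, each virtual user is first off, then undecided for at most one value, and then on. Any of these phases may be empty.

Define the interval

$$
\mathcal S_j^\omega(a,u)=\Big[\,P\sum_{o(v)=j,\ v\text{ on}}\beta_v,\ \ P\sum_{o(v)=j,\ v\text{ not off}}\beta_v\,\Big].
$$

Let $x$ be a KKT point of $F$, and let $k_0$ be the least index with $Y_{k_0}\ge\theta$, if there is one.

**Lemma 3.** On $\mathcal E$, let $k>k_0$ and $Y_k\ge\theta$. There is $\omega\in\mathbb R_+^2$ such that $s_j\in\mathcal S_j^\omega(a_j,u_j)$ for all but at most $1/\zeta$ users $j\in\mathcal G_k$.

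*Proof.* Let $\pi_i\ge0$ be minus the derivative, with respect to $I_i$, of the total virtual rate of owner $i$. For every group, put

$$
\Pi_k=\sum_{i\in\mathcal G_k}a_i\pi_i,\qquad\bar\Pi_k=\Pi_k+\theta\sum_{k'>k}\Pi_{k'}.
$$

For $o(v)=j\in\mathcal G_k$,

$$
\frac{\partial F}{\partial x_v}=\frac{c_v}{D_v'+c_vx_v}-q_v',\qquad D_v'=1+\alpha_vI_j,\qquad q_v'=\frac{P\beta_v(\bar\Pi_k-a_j\pi_j)}{n_ka_ju_j}.
$$

This derivative is nonnegative if $x_v>0$ and nonpositive if $x_v<1$. In particular, $x_vq_v'\le1$. Summing over the virtual users of group $k_0$ gives

$$
\theta Y_{k_0}\sum_{k'>k_0}\Pi_{k'}\le n_{k_0}\bar m_{k_0}.
$$

For $k>k_0$, we conclude that $\bar\Pi_k\le Km\,n_{k-1}/\theta^3$.

Put $q_v=P\beta_v\bar\Pi_k/(n_ka_ju_j)$ and $D_v=1+\alpha_va_j\bar Y_k$. By (18) and $\bar Y_k\ge\theta$, we have $q_v\le\zeta$ and $(1-\zeta)D_v\le D_v'\le D_v$. All but at most $1/\zeta$ users satisfy $a_j\pi_j\le\zeta\bar\Pi_k$, and hence $(1-\zeta)q_v\le q_v'\le q_v$. For these users,

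$$
x_v<1\ \Rightarrow\ c_v\le q_vD_v+\zeta c_v,\qquad x_v>0\ \Rightarrow\ c_v\ge(1-\zeta)^2q_vD_v.
$$

With $\omega=(\bar\Pi_k,\bar\Pi_k\bar Y_k)$, we have $q_vD_v=Z_v^\omega(a_j,u_j)$. Thus $x_v=1$ when $v$ is on, and $x_v=0$ when it is off. ∎

### D. Few levels miss many windows

For a choice of $\omega$ and of windows, let $A_j$ be the set of types at which $\mathcal S_j^\omega$ intersects the window.

**Lemma 4.** For all $\omega\in\mathbb R_+^2$ and $Y,\nu>0$,

$$
|A_j|\le\tfrac34\ell J+16m_j\ \ \text{for }\mathcal W_1,\qquad |A_j|\le m_j\ell+m_jJ\big(2+2\log_2(1/w)\big)\ \ \text{for }\mathcal W_2.
$$

*Proof.* Consider $\mathcal W_1$. At scale $a$, the window centers are spaced by $h_a=\nu aY/J$, and the half-width is $h_a/4$. Divide the values of $u$ into consecutive blocks of four. Call a block *full* if its four types lie in $A_j$. It suffices to show that at most $16m_j$ blocks are full.

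Take a full block $u^1<\dots<u^4$, with points $s^1,\dots,s^4$ in the four intersections. Let $U$ consist of the virtual users of $j$ that are not on at $u^2$ and not off at $u^3$. By (M), they are off at $u^1$ and on at $u^4$. Also, every virtual user that is not off at $u^1$ is on at $u^4$. Therefore

$$
\frac{h_a}2\le s^3-s^2\le P\sum_{v\in U}\beta_v\le s^4-s^1\le4h_a.
$$

At each scale, a virtual user belongs to $U$ for at most one block. Since $h_a$ doubles from one scale to the next, the number of full blocks is at most

$$
\sum_{o(v)=j}\ \sum_{a:\,4h_a\ge P\beta_v}\frac{2P\beta_v}{h_a}\le16m_j.
$$

Now consider $\mathcal W_2$. By (M), at most $m_j\ell$ types have an undecided virtual user. At any other type, $\mathcal S_j^\omega$ is a single subset sum $s$ of the numbers $P\beta_v$. Sort these numbers increasingly, and let $S_1,\dots,S_{m_j}$ be their partial sums, with $S_0=0$.

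If $s>0$, take $b$ with $S_{b-1}<s\le S_b$. The subset contains an element of index at least $b$, so $s\ge S_b-S_{b-1}$, and hence $s>S_b/2$. Membership in $\mathcal W_2$ then requires $wS_b/2<aY\le S_b/w$. For each $b$, at most $2+2\log_2(1/w)$ scales qualify. ∎

The parameters $\omega,Y,\nu$ depend on the realized types, so we need a bound that is uniform in them.

**Lemma 5.** For large $n_1$, there is an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-2\theta$ on which, for all $k,\omega,Y,\nu$ and both window families,

$$
\frac1{n_k}\#\{j\in\mathcal G_k:(a_j,u_j)\in A_j\}\le\frac1{n_k}\sum_{j\in\mathcal G_k}\frac{|A_j|}{\ell J}+\theta.
$$

*Proof.* Condition on groups for which $\mathcal E$ holds, and fix $k$. The statuses of all virtual users at all types are determined by the signs of $2n_k\bar m_k\ell J$ affine functions of $\omega$. Given these statuses, the tuple $(A_j)_{j\in\mathcal G_k}$ is determined by the signs of $2n_k\ell J$ affine functions of $(Y,\nu Y)$.

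Any $h$ affine functions on the plane have $O(h^2)$ sign patterns. There are thus $O(n_k^4)$ possible tuples, with a constant depending only on $P,m,J,K,\theta$. This collection of tuples does not depend on the realized types.

If the types were independent and uniform, Hoeffding's inequality would bound the failure probability for one tuple by $\exp(-2\theta^2n_k)$. The balanced histogram is the most likely of at most $(n_k+1)^{\ell J}$ histograms, so conditioning on it increases this bound by at most that factor. A union bound over tuples and groups completes the proof. ∎

On $\mathcal E'$, consider a group with $k>k_0$ and $Y_k\ge\theta$. By Lemmas 3 and 5 and (18), the fraction $f$ of its users lying in their windows satisfies

$$
f\le\frac1{n_k}\sum_{j\in\mathcal G_k}\frac{|A_j|}{\ell J}+2\theta. \tag{22}
$$

Every other group with $k\ne k_0$ has $Y_k<\theta$. For these groups, $\Phi_k\le n_k^{-1}\sum_js_j\le2P\theta\le1/4$.

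### E. Completion of the proof

*Proof of (11).* Take $J=4\lceil64w\rceil$, so that $\ell J\ge256m$ and $J\le260\max\{1,w\}$. Lemma 2, Lemma 4, and (22) show that, on $\mathcal E'$, every $k\ne k_0$ satisfies

$$
\Phi_k\le\Psi^\star-\frac1{192J^2}\Big(\frac18-\frac{16\bar m_k}{\ell J}-2\theta\Big).
$$

This includes groups with $\Phi_k\le\Psi^\star-1/400$, for which the bound is weaker. For group $k_0$, and outside $\mathcal E'$, use $\Phi_k\le2$. Then (19) and (21) give

$$
\mathbb E\operatorname{Sc}(R)\le\Psi^\star-\frac1{3072J^2}+\frac2K+6\theta.
$$

This holds in every slot and for every $m$-controller. If $\varrho d^\star$ is met, then $\varrho\operatorname{Sc}(d^\star)$ is at most the right side. Apply (20), let $\theta\to0$, and then let $K\to\infty$. Since $\Psi^\star\le2$, we obtain $1-\Gamma\ge1/(6144J^2)$, which proves (11).

*Proof of (12).* Take $J=4\ell$, and put $\Lambda=\ln(1+1/w)$. Consider a group to which (22) applies, and let $y_j=s_j/(a_jY_k)$. The average of $y_j$ is at most 2, and $\Phi_k$ is at most the average of $\ln(1+y_j)$.

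If $y_j<w$, then $\ln(1+y_j)\le w$. If $y_j>1/w$, then $\ln(1+y_j)\le w\Lambda y_j$. The remaining users lie in $\mathcal W_2$ and have $\ln(1+y_j)\le\Lambda$. Lemma 4 and (22) therefore give

$$
\Phi_k\le w+2w\Lambda+\Lambda\Big(\frac{\bar m_k}\ell\big(3+2\log_2(1/w)\big)+2\theta\Big).
$$

Average as before, using $m/\ell\le w$ and the bound $2P\theta$ for groups with $Y_k<\theta$. Letting $\theta\to0$ and then $K\to\infty$ yields $\Gamma\Psi^\star=O(w\ln^2(1/w))$. Since $\Psi^\star\ge1/3$, this proves (12).

The policy entered the upper bounds only through the KKT conditions, which proves the last claim of Theorem 3. ∎
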